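# Minimax Regret without Burn-in at Optimal Switching Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic reinforcement learning (RL) in which the learner deploys deterministic policies and may replace them only rarely. For $K$ episodes of a tabular MDP with $S$ states, $A$ actions and horizon $H$, we give a polynomial-time algorithm with the minimax regret $\widetilde O(\sqrt{H^3SAK})$ for **every** $K$. Its policy changes at only $O(HSA\log\log K)$ times, all fixed in advance. The previous guarantee for every $K$ used $O(HSA\log K)$ switches at data-dependent times.

More generally, for each integer $q\ge1$, slightly more than $qHSA$ switches give regret $\widetilde O\big(H^2SA\,(K/HSA)^{1/(2-2^{-q})}\big)$. We prove that in large MDPs this cannot be improved until the budget approaches $(q+1)HSA$. This determines the trade-off between regret and switching cost in such MDPs away from its transition points, as well as the leading constant of the optimal switching cost.

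## 1 Introduction

In clinical studies and large recommendation services, a policy must be reviewed and tested before it goes live. Running an approved policy for longer is cheap, while replacing it is expensive. Bai et al. (2019) modeled this expense by the *switching cost*, the number of policy changes.

Qiao, Yin, Min and Wang (2022) showed that $\Theta(HSA\log\log T)$ switches between deterministic policies are necessary and sufficient for $\sqrt T$-type regret, where $T=KH$. Their algorithm APEVE fixes its switching times beforehand. However, it takes exponential time, and its regret exceeds the minimax rate by a factor of $H\sqrt S$.

Two later results reach the minimax rate, each at a price. Zhang et al. (2022) use few batches, but they deploy stochastic policies, and their bound is not minimax unless $K\gtrsim S^{26}A^5H^5$. Zhang et al. (2023) need no such *burn-in*, but they switch whenever a visit count doubles.

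| Algorithm | Regret, up to logarithms | Switches | Fixed times | Deterministic policies |
|---|---|---|---|---|
| Qiao et al. (2022) | $\sqrt{H^5S^2AK}+H^5S^3A^2K^{1/4}$ | $O(HSA\log\log T)$ | yes | yes |
| Zhang et al. (2022) | $\sqrt{H^3SAK}+H^{17/8}S^{15/4}A^{9/8}K^{3/8}+\cdots$ | $O(H+\log\log K)$ | yes | no |
| Zhang et al. (2023) | $\sqrt{H^3SAK}$ | $O(HSA\log K)$ | no | yes |
| **Corollary 4.2** | $\sqrt{H^3SAK}$ | $O(HSA\log\log K)$ | yes | yes |
| **Theorem 4.1** | $H^2SA\,(K/HSA)^{1/(2-2^{-q})}$ | $(1+\eta)qHSA$ | yes | yes |

*Table 1. Regret and global switching cost. In the last row, $\eta>0$ is fixed and $HSA\ge3/\eta$.*

**Question 1.1.** Can a learner with the optimal switching cost, and with switching times fixed in advance, attain the minimax regret at every sample size? What is the best regret under a smaller switching budget?

**Our contributions.** We address both parts with one algorithm, Decreasing Optimism with Validated Estimates (DOVE).

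- DOVE attains minimax regret, up to logarithms and without burn-in, with $O(HSA\log\log K)$ predetermined switches and polynomial running time (Corollary 4.2).
- For smaller budgets, we prove upper and lower bounds that agree in $H,S,A$ and $K$ (Theorems 4.1 and 4.3). In large MDPs the optimal regret is a staircase whose steps have width $HSA$ (Corollary 4.4).
- In large MDPs with $K\ge(HSA)^2$, near-minimax regret costs exactly $(1+o(1))HSA\log_2\log_2K$ switches (Corollary 4.5).

**Related work.** Without any switching constraint, the regret is $\Omega(\sqrt{H^3SAK})$ for $K\ge HSA$ (Domingues et al., 2021). Zamir et al. (2026) match this in expectation, without logarithms, for large $K$.

For multi-armed bandits, the staircase was found by Simchi-Levi and Xu (2019). Our stage lengths are the usual ones for batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016). Dong et al. (2020) combined optimism with doubly logarithmic switching cost for multinomial logit bandits, using data-dependent switching times.

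**A remark on technical novelty.** We borrow four tools:

- the union bound over count profiles (Zhang et al., 2023);
- reference value functions (Sidford et al., 2018; Zhang et al., 2020);
- separate episodes for counts and for samples (Li et al., 2024);
- a holdout that remains valid because it rarely objects (Dwork et al., 2015; Rogers et al., 2020).

Our reward-free opening stage plays the role of the crude exploration of Qiao et al. (2022), and is close in spirit to the $1/n$ bonuses of Ménard et al. (2021).

Three steps are new to our knowledge. First, a bonus multiplier that decreases across stages replaces policy elimination. Second, we use the holdout to turn the profile bound, which controls errors only in aggregate, into a confidence bound at each state-action pair. Third, a pigeonhole argument shows that one deployment per pair, plus a few spare ones, completes a stage. The last step gives the sharp constant.

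## 2 Problem Setup

**Episodic MDPs.** We use the model of Qiao et al. (2022). The transition kernels $P_h(\cdot\mid s,a)$ are unknown, the rewards $r_h(s,a)\in[0,1]$ are known, and every episode starts at $s_1$. We call $x=(h,s,a)$ a *pair* and write
$$D=HSA,\qquad \alpha_q=\frac1{2-2^{-q}}.$$

**Regret and switching cost.** In episode $i$ the learner plays a deterministic Markov policy $\pi_i$. Let $v^\pi=V_1^\pi(s_1)/H$ be the normalized value of $\pi$, and let $v^\star=\max_\pi v^\pi$. Then
$$\mathrm{Regret}(K)=H\sum_{i=1}^K(v^\star-v^{\pi_i}),\qquad N_{\rm switch}=\sum_{i=1}^{K-1}\mathbf 1\{\pi_i\ne\pi_{i+1}\}.$$

**Notation.** Let $d^\pi(x)$ be the probability that $\pi$ visits $x$, and put $\langle\pi,g\rangle=\sum_xd^\pi(x)g(x)$. For functions $f=(f_1,\dots,f_{H+1})$ on states, $P_xf$ and $\sigma_x(f)$ denote the mean and standard deviation of $f_{h+1}(s')$ when $s'\sim P_x:=P_h(\cdot\mid s,a)$.

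## 3 Algorithms and Explanation

DOVE takes as input $K\ge D$, a failure probability $\delta$, an integer $q\ge1$, and a number $k\in\{1,\dots,D\}$ of spare deployments per stage.

**Schedule.** Set
$$b=\lceil(K/D)^{\alpha_q}\rceil,\qquad \tau_m=b^{2-2^{1-m}},\qquad G=q+4,\qquad c_m=3(q+2-m).$$
Stages $m=0,\dots,q+1$ are divided into *blocks*. A block of stage $m$ runs one policy for $2Gt_m$ episodes.

| Stage $m$ | Blocks | $t_m$ | Reward $\rho$ | Cap $\kappa_h$ | Reference $U$ |
|---|---|---|---|---|---|
| $0$ | $D+k$ | $b$ | $0$ | $1$ | $0$ |
| $1$ | $k$ | $b$ | $r/H$ | $(H-h+1)/H$ | $U_h\equiv\kappa_h$ |
| $2,\dots,q$ | $D+k$ | $\lceil\tau_m\rceil$ | $r/H$ | $(H-h+1)/H$ | best of stage $m-1$ |
| $q+1$ | $k$ | $\lceil K/k\rceil$ | $r/H$ | $(H-h+1)/H$ | best of stage $q$ |

Each block computes a value function $V$, and the *best* of a stage is the one with the smallest $V_1(s_1)$. All ties are broken by a fixed rule. There are $J=qD+(q+2)k$ blocks. The definitions give
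$$\tau_0=1,\quad \tau_m=b\sqrt{\tau_{m-1}}\le b^2,\quad \frac KD\le\tau_{q+1}\le\frac{4K}D,\quad b\le t_m\le\frac{2b^2D}k,\quad 3\le c_m\le3G-3.\tag{1}$$

Stage $0$ has at most $4GDb$ episodes, and stage $m\ge1$ has at most $8GD\tau_m$. The total length $\bar K$ therefore lies in $[K,32G^2K]$. The algorithm stops after $K$ episodes. We analyze the whole schedule, which can only increase the regret. Put
$$\ell=G+\lceil\log_2(\bar K/\delta)\rceil,\qquad \iota=256\ell^2.$$

**Data.** Half of the episodes of each block are *counting* episodes, which only update the visit counts $N(x)$. The others are *sampling* episodes. The next states they produce at $x$ are dealt cyclically into $G$ piles belonging to $x$: a working pile, a holdout pile, and one reference pile for each stage.

Let $n(x)$ be the largest element of $\{0,\iota,2\iota,4\iota,\dots\}$ not exceeding $N(x)/(8G)$. The planner reads the first $n=n(x)$ entries of each pile, padding with $s_1$ if any are missing. Let $\widehat Pf$ and $\widehat\sigma^2(f)$ be the sample mean and unbiased sample variance of $f_{h+1}$ on those entries. Define
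$$\mathrm{UCB}^{\rm pile}_x(f;c,z)=\widehat Pf+c\left(\widehat\sigma(f)\sqrt{z/n}+2z/n\right).$$

> **Algorithm 1 (DOVE).** Initialize $z_x=\iota$ for every $x$. For each stage $m$ and each of its blocks:
> 1. Call Algorithm 2 with the stage's $\rho,\kappa,U$ and with $c=c_m$.
> 2. Run the returned policy for $2Gt_m$ episodes, and update the counts and piles.

> **Algorithm 2 (Validated Planning).** Set $V_{H+1}=0$ and write $W=V-U$. For $h=H,\dots,1$:
> 1. For each pair $x$ at step $h$ with $n(x)=0$, set $Q(x)=\kappa_h$.
> 2. For each other pair $x$ at step $h$, double $z_x$ for as long as
> $$\mathrm{UCB}^{\rm work}_x(W;c+2,z_x)<\mathrm{UCB}^{\rm hold}_x(W;c,\iota).$$
> Then let $Q(x)$ be the projection onto $[0,\kappa_h]$ of
> $$\widetilde Q(x)=\rho(x)+\mathrm{UCB}^{{\rm ref},m}_x(U;c,\iota)+\mathrm{UCB}^{\rm work}_x(W;c+2,z_x).$$
> 3. Set $V_h(s)=\max_aQ(h,s,a)$.
>
> Return $V$ and its greedy policy. The numbers $z_x$ are never reset.

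**Decreasing optimism.** A fixed schedule cannot interrupt a bad policy, so the policies chosen for long blocks must already be good. The mechanism is easiest to see in a bandit. Suppose that every index with multiplier $c_{m-1}$ is at most $v^\star+\epsilon$. An arm chosen in stage $m$ has index at least $v^\star$, even with the smaller multiplier $c_m$. Its two indices differ by at least its confidence width, so that width is at most $\epsilon$.

**Validation.** In an MDP, this argument needs the old upper bounds to be valid along policies that are chosen later. A confidence bound that is uniform over all value functions would cost a factor of $S$. We instead widen the bound at $x$ only when its holdout objects. This happens at most $\ell$ times, so the planner learns little about the holdout.

## 4 Main Results of DOVE

**Theorem 4.1 (Regret and switching cost of DOVE).** Let $K\ge D$, $q\ge1$, $1\le k\le D$ and $\delta\in(0,1)$. DOVE plays deterministic policies and changes them at fewer than $qD+(q+2)k$ times, all fixed in advance. With probability at least $1-\delta$,
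$$\mathrm{Regret}(K)\le C\,q^9\ell^5\left(\frac Dk\right)^3 HD\left(\frac KD\right)^{\alpha_q},$$
where $C$ is a universal constant and $\ell=O(q+\log(K/\delta))$.

**Corollary 4.2 (Minimax regret without burn-in).** Let $k=D$ and $q=\lceil\log_2\log_2(4K/D)\rceil$. Then DOVE makes fewer than $2(q+1)HSA$ switches, and its regret is $\widetilde O(\sqrt{H^3SAK})$ with probability at least $1-\delta$.

For $K<D$, any fixed policy has regret at most $HK\le\sqrt{H^3SAK}$. The minimax rate is therefore attained for all $K$.

**Optimality under smaller budgets.** Let $D_0=(H-\lceil\log_AS\rceil)(S-2)(A-1)$. By *large MDPs* we mean the limit $D_0/D\to1$, that is, $S$, $A$ and $H/\lceil\log_AS\rceil$ all tend to infinity.

**Theorem 4.3 (Lower bound under a switching budget).** Let $\eta\in(0,1)$, $A\ge2$, $4\le S\le A^{\lfloor H/2\rfloor}$, $H\ge16/\eta$ and $K\ge D$, and let $q\ge0$ be an integer. Suppose a learner plays deterministic policies and switches at most $(1-\eta)(q+1)D_0$ times. It may use random coins and choose its switching times adaptively. Then on some MDP its expected regret is $\Omega\big(\eta^{7/2}HD(K/D)^{\alpha_q}\big)$.

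**Corollary 4.4 (The trade-off).** Under the conditions of Theorem 4.3, let
$$(1+\eta)qD\le B\le(1-\eta)(q+1)D_0.$$
The minimax expected regret with $B$ switches is $HD(K/D)^{\alpha_q}$, up to factors polynomial in $1/\eta$ and $\log K$. In particular, if $B/D$ tends to a non-integer $\lambda$ in large MDPs, the minimax regret is $\widetilde\Theta\big(HD(K/D)^{\alpha_{\lfloor\lambda\rfloor}}\big)$.

For example, in large MDPs the optimal regret is $\widetilde\Theta(H^{4/3}(SA)^{1/3}K^{2/3})$ with $1.5HSA$ switches, and $\widetilde\Theta(H^{10/7}(SA)^{3/7}K^{4/7})$ with $2.5HSA$ switches. The explore-first method of Qiao et al. (2022) uses $2HSA$ switches for regret $\widetilde O(H^2S^{2/3}A^{1/3}K^{2/3})$.

**Corollary 4.5 (The leading constant).** In large MDPs with $K\ge D^2$, the number of switches necessary and sufficient for expected regret $\sqrt{H^3SAK}\,\mathrm{polylog}(K)$ is $(1+o(1))HSA\log_2\log_2K$.

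**Computational efficiency.** Each block needs one pass of backward induction. Given the empirical distributions of the piles, planning takes $O(JDS+D\ell)$ arithmetic operations in total.

**What is not improved.** Our constants and logarithmic powers are larger than those of APEVE. DOVE also consults its data after every block, so it uses more rounds of adaptivity than APEVE or the algorithm of Zhang et al. (2022).

## 5 Proof Overview

Theorem 4.1 follows from five lemmas, which are proved in Appendices B and C. A superscript $j$ marks a quantity of block $j\in\{1,\dots,J\}$, and $d^j=d^{\pi^j}$. The symbols $m,c,\rho,\kappa,U$ refer to the stage of that block. Define the effective and expected sample sizes by
$$\nu^j(x)=\max\{n^j(x),\iota\},\qquad \mu^1(x)=\iota,\qquad \mu^{j+1}(x)=\mu^j(x)+t_md^j(x).$$

### 5.1 Confidence bounds at every pair

**Lemma 5.1.** With probability at least $1-\delta$, there are numbers $Z_x\ge\iota$ with $\sum_xZ_x\le8D\iota$ such that the following hold for all $j$ and $x$.

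(a) $\nu^j(x)\le\mu^j(x)\le36\nu^j(x)$.

(b) If $n=n^j(x)>0$, the surplus $e=\widetilde Q^j(x)-\rho(x)-P_xV^j$ satisfies
$$e\ge(c-1)\left[\big(\sigma_x(U)+\sigma_x(W^j)\big)\sqrt{\iota/n}+\iota/n\right],$$
$$e\le(c+1)\sigma_x(U)\sqrt{\iota/n}+3G\sigma_x(W^j)\sqrt{Z_x/n}+18GZ_x/n.$$

We work on this event from now on. Call $x=(h,s,a)$ *capped* in block $j$ if $Q^j(x)=\kappa_h$. Define the Bellman residual, the main width and the second-order width by
$$g^j(x)=V_h^j(s)-\rho(x)-P_xV^j,$$
$$\phi^j(x)=\sigma_x(U)\sqrt{\iota/\nu^j(x)}\ \mathbf 1\{x\text{ is not capped}\},\qquad u^j(x)=144G^2Z_x/\nu^j(x).$$

**Lemma 5.2.** For all $j$ and $x$:

(i) $g^j(x)\ge\phi^j(x)\ge0$.

(ii) If $d^j(x)>0$, then $g^j(x)\le(c+1)\phi^j(x)+\sigma_x(W^j)\sqrt{u^j(x)}+u^j(x)$.

(iii) For every $i\ge j$, we have $(c-1)\sigma_x(V^j)\sqrt{\iota/\nu^i(x)}\le g^j(x)+u^i(x)$.

Put $\omega_j=\langle\pi^j,g^j\rangle$ and $\zeta_j=\langle\pi^j,u^j\rangle$. After stage $0$, telescoping (Lemma A.3) and (i) give
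$$V_1^j(s_1)-v^\pi=\langle\pi,g^j\rangle\ge0\ \text{ for all }\pi,\qquad\text{hence}\qquad v^\star-v^{\pi^j}\le\omega_j.\tag{2}$$

### 5.2 Coverage from the opening stage

Define the *growth* of a pair and the *load* of a block by
$$\gamma^j(x)=\frac{t_md^j(x)}{\mu^j(x)},\qquad L_j=\sum_x\frac{Z_x}\iota\min\{1,\gamma^j(x)\}.$$
Set
$$\Lambda=8\ell D/k,\qquad\theta=(144G)^2\Lambda,\qquad\Gamma=\iota\theta^3.$$
Since $\mu^{j+1}=(1+\gamma^j)\mu^j$ and $\min\{1,\gamma\}\le\log_2(1+\gamma)$, we have $\sum_j\min\{1,\gamma^j(x)\}\le\log_2(1+\bar K)\le\ell$. Therefore
$$\sum_jL_j\le8D\ell=k\Lambda.\tag{3}$$
Call a block *light* if $L_j\le\Lambda$. By (3), at most $k-1$ blocks are not light. So every stage has a light block, and a stage with $D+k$ blocks has at least $D+1$ of them.

**Lemma 5.3.** Every block $j$ after stage $0$ satisfies $\zeta_j\le\Gamma L_j/(b\Lambda)$.

### 5.3 From one stage to the next

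For $0\le m\le q$, let $\epsilon_m=U_1(s_1)-v^\star$, where $U$ is the reference of stage $m+1$. Then $0\le\epsilon_0\le1$. For $m\ge1$, (2) gives $0\le\epsilon_m\le\omega_j$ for every block $j$ of stage $m$.

**Lemma 5.4.** Every block $j$ of a stage $m\ge1$ satisfies $\omega_j\le6G\epsilon_{m-1}+36G^2\zeta_j$.

**Lemma 5.5.** For $0\le m\le q$, we have $\epsilon_m\le100\Gamma/\sqrt{\tau_m}$.

### 5.4 Combining the bounds

Stage $m$ has about $D\tau_m$ episodes, and the main part of the loss in each is about $H/\sqrt{\tau_{m-1}}$. By (1), the product is $HDb$. By Lemma 5.3 and (3), the second-order terms have a total of the same size. This is why there is no burn-in. Appendix D gives the calculation.

## 6 Conclusion and Future Works

For deterministic policies, optimal switching cost is compatible with a fixed schedule, polynomial time and near-minimax regret at every sample size. Under smaller budgets, large MDPs follow the same staircase as a bandit with $HSA$ arms and rewards in $[0,H]$.

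Our bounds place the step width between $D_0$ and $D$, which leaves a constant-factor gap when, for instance, $A$ is small. They also do not describe the regret at the transition points. Closing these gaps and reducing the logarithmic factors remain open.

## Appendix A. Technical lemmas

Take $n\ge2$ i.i.d. samples from a distribution $P$ and a function $f$ with values in $[-1,1]$. The *discrepancy* of the sample for $f$ is the least $z\ge0$ such that
$$|\widehat Pf-Pf|\le\sigma(f)\sqrt{z/n}+z/n\qquad\text{and}\qquad|\widehat\sigma(f)-\sigma(f)|\le\sqrt{z/n}.$$
If the discrepancy is at most $z$ and $c\ge1$, substitution gives
$$(c-1)\left(\sigma(f)\sqrt{z/n}+z/n\right)\le\mathrm{UCB}(f;c,z)-Pf\le(c+1)\left(\sigma(f)\sqrt{z/n}+3z/n\right).\tag{4}$$

**Lemma A.1.** For fixed $f$ and $n$, the discrepancy $Y$ satisfies $\Pr(Y>z)\le4e^{-z/16}$ and $\mathbb Ee^{Y/32}\le5$.

*Proof.* By Bernstein's inequality, $|\widehat Pf-Pf|\le\sigma(f)\sqrt{2y/n}+4y/(3n)$ except with probability $2e^{-y}$. Theorem 10 of Maurer and Pontil (2009) states that for $[0,1]$-valued samples, $|\widehat\sigma-\sigma|\le\sqrt{2y/(n-1)}$ except with probability $2e^{-y}$. For the range $[-1,1]$, this bound is at most $\sqrt{16y/n}$. Take $y=z/16$. Integrating the tail gives the second claim. ∎

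**Lemma A.2.** Let $X_i$ be adapted Bernoulli variables with conditional means $p_i$. With probability at least $1-2e^{-\iota}$, for all $n$,
$$\tfrac12\sum_{i\le n}p_i-\iota\le\sum_{i\le n}X_i\le2\sum_{i\le n}p_i+\iota.$$

*Proof.* Apply Ville's inequality to the supermartingales $\exp\sum_i(X_i-2p_i)$ and $\exp\sum_i(p_i/2-X_i)$. ∎

**Lemma A.3.** Let $|f|\le1$ and $f_{H+1}=0$, and put $\nabla f(x)=f_h(s)-P_xf$. For every $\pi$,
$$\langle\pi,\nabla f\rangle=f_1(s_1),\qquad\langle\pi,\sigma^2(f)\rangle\le2\langle\pi,|\nabla f|\rangle.$$

*Proof.* The first sum telescopes. Next,
$$\sigma_x^2(f)=-\nabla(f^2)(x)+f_h(s)^2-(P_xf)^2\le-\nabla(f^2)(x)+2|\nabla f(x)|.$$
Sum against $d^\pi$ and apply the first identity to $f^2$. ∎

## Appendix B. Proof of lemmas regarding Validated Planning

### Proof of Lemma 5.1

For each $x$, draw in advance $G+1$ infinite i.i.d. sequences from $P_x$, all independent. One supplies the transitions of the counting episodes, and the others fill the piles. In the *ideal run*, the planner reads the first $n(x)$ entries of each pile's sequence, whether or not they have been observed.

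We always have $U,V\in[0,1]$, so $|W|\le1$ and $\widehat\sigma(W)\le\sqrt2$. In the test of Algorithm 2, the holdout side is therefore at most $1+4c$. The working side is at least $4c+7$ once $z_x\ge2n(x)$. Hence the loop ends, and $z_x\le\max\{\iota,2n(x)\}$.

It follows that $(n^j(x))_j$ and $(z_x^j)_j$ are nondecreasing sequences in a fixed set of at most $\ell$ values. Since $D\le J$ and $10J\le\bar K\le2^\ell$, each sequence has at most $(J+1)^\ell\le2^{\ell^2}$ possibilities.

**Step 1: counts.** In the real run, let $N$ and $N'$ be the numbers of visits to $x$ in the counting and sampling episodes before block $j$. For both, the sum of conditional means is $M=G(\mu^j(x)-\iota)$. By Lemma A.2, except with probability $4De^{-\iota}$, both lie in $[M/2-\iota,\,2M+\iota]$ for all $j$ and $x$.

If $n=n^j(x)>0$, then $N\ge8Gn\ge40\iota$. So $M\ge(N-\iota)/2\ge Gn$ and $N'\ge(N-5\iota)/4\ge Gn$. The first bound gives $\nu^j\le\mu^j$, which is trivial when $n=0$. The second shows that no pile is padded, so the real and ideal runs coincide.

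Also $N<16G\nu^j$ and $M\le2N+2\iota$, so $\mu^j\le36\nu^j$. This proves (a). Steps 2 to 4 concern the ideal run.

**Step 2: reference piles.** The reference $U$ of stage $m$ is chosen before any reference pile of that stage is read, so it is independent of those piles. Take a union bound over pairs, stages and sample sizes. Except with probability $4DG\ell e^{-16\ell^2}$, each reference pile has discrepancy at most $\iota$ for its $U$, at every sample size used.

**Step 3: holdout piles.** Fix $x$ and a candidate sequence $(z_x^j)_j$. Modify the ideal run by skipping the test at $x$ and using this sequence instead. The modified run never reads the holdout of $x$, so its $W^j$ and $n^j(x)$ are independent of that pile. Lemma A.1 therefore applies in each block.

The ideal run equals the modified run for the realized sequence. Hence, except with probability $4DJ2^{\ell^2}e^{-16\ell^2}$, every holdout has discrepancy at most $\iota$ for $W^j$ in every block where it is read.

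**Step 4: working piles.** A *record* lists all the $n^j(x)$ and $z_x^j$, together with the $q$ blocks chosen as references. There are at most $2^{2D\ell^2}J^q\le2^{3D\ell^2}$ records.

For a fixed record, compute all the $V^j$ using the recorded values and no tests. By induction on $j$, and downward induction on $h$, the function $W^j_{h+1}$ depends only on the reference piles and on the working piles at steps after $h$.

Let $Y_x$ be the largest discrepancy of the working pile of $x$ for $W^j$, over the blocks with $n^j(x)>0$. Set $Y_x=0$ if there are none. Reveal the reference piles first, and then the working piles in decreasing order of $h$. By Lemma A.1, each $e^{Y_x/32}$ has conditional mean at most $5J\le2^\ell$. Markov's inequality gives
$$\Pr\Big(\sum_xY_x>D\iota\Big)\le2^{D\ell}e^{-8D\ell^2}.$$
Except with probability $2^{4D\ell^2}e^{-8D\ell^2}$, we thus have $\sum_xY_x\le D\iota$ for every record, including the realized one.

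Each of the four failure probabilities is at most $2^{-\ell}\le\delta/4$.

**Step 5: the surplus.** For the realized record, set $Z_x=2\max\{3\iota,Y_x\}$. Then $\sum_xZ_x\le8D\iota$. If $z\ge Z_x/2$, two applications of (4) give
$$\mathrm{UCB}_x^{\rm work}(W;c+2,z)\ge P_xW+(c+1)\left(\sigma_x(W)\sqrt{\iota/n}+3\iota/n\right)\ge\mathrm{UCB}_x^{\rm hold}(W;c,\iota).$$
Such a $z$ is never doubled, so $z_x\le Z_x$ throughout. Since $\mathrm{UCB}$ increases with $z$, after the test we have
$$\mathrm{UCB}_x^{\rm hold}(W;c,\iota)\le\mathrm{UCB}_x^{\rm work}(W;c+2,z_x)\le\mathrm{UCB}_x^{\rm work}(W;c+2,Z_x).$$
Apply (4) to the two outer terms and to $\mathrm{UCB}_x^{{\rm ref},m}(U;c,\iota)$. Adding the results and using $c+3\le3G$ proves (b). ∎

### Proof of Lemma 5.2

We drop the indices $j$ and $x$. We have $g\ge Q-\rho-PV$, with equality when $d^j(x)>0$. If $n>0$, then $e\ge0$, so $\widetilde Q\ge0$ and $Q=\min\{\kappa_h,\widetilde Q\}$.

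Suppose $x$ is not capped. Then $n>0$ and $g\ge e$, with equality when $d^j(x)>0$. Claims (i) and (ii) follow from Lemma 5.1(b). So does (iii), because $\sigma(V)\le\sigma(U)+\sigma(W)$ and $\nu^i\ge n$.

Suppose $x$ is capped. Since $\kappa_h\ge\rho+\kappa_{h+1}$ and $0\le\kappa_{h+1}-V_{h+1}\le1$,
$$g\ge P(\kappa_{h+1}-V)\ge P\big[(\kappa_{h+1}-V)^2\big]\ge\sigma^2(V).$$
This gives (i). It also gives (iii), since $(c-1)\sqrt{g\iota/\nu^i}\le g+c^2\iota/(4\nu^i)\le g+u^i$.

For (ii), if $n=0$ then $g\le1\le u$. If $n>0$, use $g\le e$ and $\sigma(U)\le\sqrt g+\sigma(W)$ to get
$$g\le3G\sqrt{gZ/n}+6G\sigma(W)\sqrt{Z/n}+18GZ/n.$$
The first term is at most $g/2+9G^2Z/(2n)$. Rearranging gives $g\le\sigma(W)\sqrt u+u$. ∎

## Appendix C. Proof of lemmas regarding the stages

### Proof of Lemma 5.3

Let $p(x)=\max_\pi d^\pi(x)$. By Lemma 5.1(a), every block satisfies
$$\zeta_j\le\frac\theta{4\Lambda}\sum_xZ_x\frac{d^j(x)}{\mu^j(x)}.\tag{5}$$

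Consider a block $j$ of stage $0$. Here $\phi^j=0$, $W^j=V^j$ and $\nabla V^j=g^j\ge0$. Lemma 5.2(ii), Cauchy–Schwarz and Lemma A.3 give $\omega_j\le\sqrt{2\omega_j\zeta_j}+\zeta_j$. Hence $V_1^j(s_1)=\omega_j\le4\zeta_j$.

Since $\nabla V^j\ge0$, every policy $\pi$ satisfies
$$V_1^j(s_1)\ge\mathbb E_\pi V_h^j(s_h)\ge d^\pi(x)Q^j(x).$$
Moreover $Q^j(x)\ge\iota/\mu^j(x)$. This is clear for a capped pair, and otherwise it follows from Lemma 5.1. Thus $p(x)/\mu^j(x)\le4\zeta_j/\iota$.

Let $x_j$ maximize $\gamma^j$, and let $\bar\gamma_j$ be the maximum. If $j$ is light, then (5) and $\gamma^j\le\min\{1,\gamma^j\}\max\{1,\bar\gamma_j\}$ yield
$$\frac{b\,p(x)}{\mu^j(x)}\le\theta\max\{1,\bar\gamma_j\}\qquad\text{for all }x.\tag{6}$$

Stage $0$ has at least $D+1$ light blocks, so two of them, $i<j$, have $x_i=x_j$. Suppose $\bar\gamma_i>1$. Then (6) for block $i$ at $x_i$ says that $p(x_i)\le\theta d^i(x_i)$. Since $\mu^j(x_i)\ge b\,d^i(x_i)$, we get $\bar\gamma_j\le\theta$.

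So either $\bar\gamma_i\le1$ or $\bar\gamma_j\le\theta$. In both cases, (6) shows that $p(x)/\mu(x)\le\theta^2/b$ for all $x$ from the end of stage $0$ onward. As $t_m\ge b$, every later block $j$ satisfies
$$\frac{d^j(x)}{\mu^j(x)}\le\min\left\{\frac{\theta^2}b,\frac{\gamma^j(x)}{t_m}\right\}\le\frac{\theta^2}b\min\{1,\gamma^j(x)\}.$$
Substituting this into (5) completes the proof. ∎

### Proof of Lemma 5.4

Let $g^U=\nabla U-\rho$. It is nonnegative, by direct calculation for $m=1$ and by Lemma 5.2(i) for $m\ge2$. Put $X=\omega_j+\epsilon_{m-1}$. By Lemma A.3 and (2),
$$\langle\pi^j,g^U\rangle=U_1(s_1)-v^{\pi^j}\le X.$$
Since $\nabla W^j=g^j-g^U$, Lemma A.3 gives $\langle\pi^j,\sigma^2(W^j)\rangle\le4X$. Summing Lemma 5.2(ii) against $d^j$ and using Cauchy–Schwarz, we obtain
$$\omega_j\le(c+1)\langle\pi^j,\phi^j\rangle+2\sqrt{X\zeta_j}+\zeta_j.\tag{7}$$

For $m\ge2$, the function $U$ was computed in stage $m-1$, and $c_{m-1}-1=c+2$. Applying Lemma 5.2(iii) to the block that produced $U$ gives $(c+2)\phi^j\le g^U+u^j$. For $m=1$ the same inequality holds, because $\sigma_x(U)=0$. Hence $(c+2)\langle\pi^j,\phi^j\rangle\le X+\zeta_j$, and (7) implies
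$$\frac X{c+2}\le\epsilon_{m-1}+2\sqrt{X\zeta_j}+2\zeta_j\le\epsilon_{m-1}+\frac X{2(c+2)}+2(c+3)\zeta_j.$$
Therefore $\omega_j\le X\le6G\epsilon_{m-1}+36G^2\zeta_j$. ∎

### Proof of Lemma 5.5

We use induction on $m$. The case $m=0$ is clear. Let $1\le m\le q$, so that $t_m\ge\tau_m$, and let $j$ be a light block of stage $m$. Since $2\sqrt{X\zeta_j}\le\omega_j/2+2\zeta_j+2\sqrt{\epsilon_{m-1}\zeta_j}$, inequality (7) gives
$$\omega_j\le6G\langle\pi^j,\phi^j\rangle+4\sqrt{\epsilon_{m-1}\zeta_j}+6\zeta_j.$$
By Lemma 5.3, $\zeta_j\le\Gamma/b$. By the induction hypothesis and (1), the last two terms add up to at most $46\Gamma/\sqrt{\tau_m}$.

Let $y_j=\max_xd^j(x)\phi^j(x)$, attained at $x_j$. At most $\Lambda$ pairs have $\gamma^j(x)>1$, and they contribute at most $\Lambda y_j$ to $\langle\pi^j,\phi^j\rangle$.

For the other pairs, note that $\nabla U\ge0$, so $\langle\pi^j,\sigma^2(U)\rangle\le2$ by Lemma A.3. By Cauchy–Schwarz and Lemma 5.1(a), they contribute at most
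$$\Big(2\sum_{x:\,\gamma^j(x)\le1}\frac{36\iota\,\gamma^j(x)}{t_m}\Big)^{1/2}\le\sqrt{72\iota\Lambda/\tau_m}.$$
Since $12G\Lambda\le\theta$ and $6G\sqrt{72\iota\Lambda}\le\Gamma$, every light block of stage $m$ satisfies
$$\omega_j\le\tfrac12\theta y_j+47\Gamma/\sqrt{\tau_m}.\tag{8}$$
If $m=1$, then $y_j=0$ and we are done.

If $m\ge2$, there are at least $D+1$ light blocks. So two of them, $i<j$, share the same maximizer $x=x_i=x_j$. We are done unless $\omega_i$ and $\omega_j$ both exceed $94\Gamma/\sqrt{\tau_m}$. In that case, (8) gives $\omega_i\le\theta y_i$ and $\omega_j\le\theta y_j$.

We now evaluate each block's width under the other block's policy. By Lemma 5.2(i) and (2),
$$d^j(x)\phi^i(x)\le\langle\pi^j,g^i\rangle=\omega_i+v^{\pi^i}-v^{\pi^j}\le\omega_i+\omega_j.$$
Since $\mu^j(x)\ge t_md^i(x)$ and $\sigma_x(U)\le1$,
$$d^i(x)\phi^j(x)\le6d^i(x)\sqrt{\iota/\mu^j(x)}\le6\sqrt{\iota/\tau_m}.$$
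The product of the two left-hand sides is $y_iy_j$. Therefore
$$\omega_i\omega_j\le6\theta^2(\omega_i+\omega_j)\sqrt{\iota/\tau_m}.$$
It follows that $\epsilon_m\le\min\{\omega_i,\omega_j\}\le12\theta^2\sqrt{\iota/\tau_m}\le12\Gamma/\sqrt{\tau_m}$. ∎

## Appendix D. Proof of Theorem 4.1 and Corollary 4.2

The policy changes only between the $J$ blocks, and their lengths do not depend on the data.

Stage $0$ contributes at most $4GDb$ to $\mathrm{Regret}(K)/H$. For the other stages, use (2) and Lemma 5.4. By Lemma 5.5 and (1), the terms $6G\epsilon_{m-1}$ contribute at most
$$\sum_{m=1}^{q+1}8GD\tau_m\cdot\frac{600G\Gamma}{\sqrt{\tau_{m-1}}}\le4800G^3\Gamma Db.$$
By Lemma 5.3 and (3), the sum of $\zeta_j$ over these stages is at most $\Gamma k/b$. Each block has at most $4Gb^2D/k$ episodes. So the terms $36G^2\zeta_j$ contribute at most $144G^3\Gamma Db$.

Altogether, $\mathrm{Regret}(K)\le5000G^3\Gamma HDb$. The theorem follows from $\Gamma=O(G^6\ell^5(D/k)^3)$, $G\le5q$ and $b\le2(K/D)^{\alpha_q}$.

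For the corollary, note that
$$2^{-q-2}\le\alpha_q-\tfrac12\le2^{-q-1}.\tag{9}$$
With the stated $q$, this gives $(K/D)^{\alpha_q}\le\sqrt{2K/D}$. Finally, $HD\sqrt{K/D}=\sqrt{H^3SAK}$. ∎

## Appendix E. Proof of the lower bound and its corollaries

### Proof of Theorem 4.3

We embed a bandit in an MDP, following Domingues et al. (2021) and Qiao et al. (2022). The search for a neglected arm is in the spirit of Simchi-Levi and Xu (2019). The slack $\eta$ allows a short direct argument.

**The MDPs.** Let $H_0=\lceil\log_AS\rceil\le H/2$ and $H_1=\lfloor\eta(H-H_0)/2\rfloor\ge\eta H/8$. There are two absorbing states, *good* and *bad*, and ordinary states $0,\dots,S-3$, with $s_1=0$. The actions are $0,\dots,A-1$. At an ordinary state $s$ the transitions are as follows.

- For $h\le H_0$, action $a$ leads to $As+a\bmod(S-2)$. Every ordinary state can thus be reached at step $H_0+1$.
- For $H_0<h\le H-H_1$, action $0$ stays at $s$. Each pair $x=(h,s,a)$ with $a\ne0$ is an *arm*. It leads to the good state with probability $p_x$, and to the bad state otherwise.
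- For $h>H-H_1$, every action stays at $s$.

The reward is $1$ in the good state during the last $H_1$ steps, and $0$ otherwise. A deterministic policy either pulls one fixed arm $x$ and has value $H_1p_x$, or pulls none and has value $0$.

The number of arms lies in $[(1-\eta/2)D_0,\,D_0]$. Also $D_0\ge D/8$ and $k_0:=\eta D_0/4\ge4$.

**A neglected arm.** Let $\beta=(K/D)^{\alpha_q}$. Put $K_0=0$ and $K_m=\lceil D\beta^{2-2^{1-m}}\rceil$ for $1\le m\le q+1$, so that $K_{q+1}=K$. Let $\Pr_0$ denote the law when all $p_x=1/2$.

The number of distinct arms pulled in an interval $(K_{m-1},K_m]$ is at most one more than the number of switches inside it. So for some $m$, this number has $\Pr_0$-expectation at most $(1-\eta)D_0+1$. In expectation, at least $\eta D_0/2-1\ge k_0$ arms are not pulled in that interval.

Let $w=\lfloor2K_{m-1}/k_0\rfloor\le K_m/2$. At most $k_0/2$ arms are pulled more than $w$ times in the first $K_{m-1}$ episodes. Hence, for some arm $x$, the event
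$$E=\{x\text{ is pulled at most }w\text{ times in the first }K_m\text{ episodes}\}$$
satisfies $\Pr_0(E)\ge k_0/(2D_0)=\eta/8$.

**Change of measure.** Let $\Pr_1$ denote the law when $p_x$ alone is raised to $1/2+\Delta$, where $\Delta=1/(4\sqrt{w+1})$. The event $E$ is determined by the first $w$ outcomes of $x$, the outcomes of the other arms, and the learner's coins. Cauchy–Schwarz, applied to the likelihood ratio of those $w$ outcomes, gives
$$\Pr\nolimits_0(E)^2\le(1-4\Delta^2)^{-w}\Pr\nolimits_1(E)\le\tfrac43\Pr\nolimits_1(E).$$
So $\Pr_1(E)=\Omega(\eta^2)$.

On $E$, the regret is at least $H_1\Delta K_m/2$. Since $w+1=O(\beta^{2-2^{2-m}}/\eta)$, we have $\Delta K_m=\Omega(\sqrt\eta\,D\beta)$. The expected regret under $\Pr_1$ is therefore $\Omega(\eta^{7/2}HD\beta)$. ∎

### Proof of Corollary 4.4

The lower bound is Theorem 4.3. For $q=0$, the upper bound is the trivial $HK$.

For $q\ge1$, use Theorem 4.1 with $k=\lfloor\eta D/3\rfloor$ and $\delta=1/K$. Then $J\le(1+\eta)qD$ and $D/k=O(1/\eta)$. The range of $B$ is nonempty only if $q\le1/\eta$, so the powers of $q$ are absorbed.

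For the last claim, fix $\eta$ so small that $(1+\eta)\lfloor\lambda\rfloor<\lambda<(1-\eta)(\lfloor\lambda\rfloor+1)$. ∎

### Proof of Corollary 4.5

For sufficiency, use Theorem 4.1 with $q=\lceil\log_2\log_2K\rceil$, $k=\lceil D/q\rceil$ and $\delta=1/K$. Then $J=(1+o(1))qD$ and $D/k\le q$.

For necessity, fix $\eta\in(0,1)$. Given a budget $B$, let $q\ge0$ be the least integer with $B\le(1-\eta)(q+1)D_0$. By Theorem 4.3, (9) and $K/D\ge\sqrt K$, the regret is
$$\Omega\big(\eta^{7/2}K^{2^{-q-3}}\sqrt{H^3SAK}\big).$$
The extra factor is polylogarithmic only if $q\ge(1-o(1))\log_2\log_2K$. By minimality of $q$, we have $B>(1-\eta)qD_0$. Since $D_0/D\to1$ and $\eta$ is arbitrary, the claim follows. ∎
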